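\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}
\setlist[enumerate]{leftmargin=2em}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\hE}{\widehat{\mathbb{E}}}
\newcommand{\hQ}{\widehat{Q}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cY}{\mathcal{Y}}
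\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\epsilon}
\newcommand{\T}{{\mathsf{T}}}
\newcommand{\barpi}{\overline{\pi}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\Fit}{Fit}
\DeclareMathOperator{\rd}{rd}
\DeclareMathOperator{\clip}{clip}

\title{\textbf{Actor-critic can explore a single trajectory\\ in polynomial time whenever $Q$ functions are linear}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a polynomial-time actor-critic method for every discounted MDP in which the $Q$ function of each stationary policy is linear in $d$ given features. The method follows one trajectory, with no resets and no simulator. The state space is arbitrary, the transitions need not be linear, and there is no mixing, irreducibility, or coverage assumption. With high probability, at all but polynomially many steps of the infinite trajectory, the method knows the optimal $Q$ function at its current state to accuracy $\eps$. At those steps it plays a near-optimal action, and if the action gap exceeds $4\eps$ it plays exactly the maximum entropy optimal policy. The conditioning of the features enters only through its logarithm. The proof has two main tools: an actor which stays uniform until it has evidence, which makes off-policy TD stable without Bellman completeness; and a calibrated prediction of the past from the future, which produces a short list of exploration goals containing enough goals that a linear critic can evaluate.
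\end{abstract}

\section{Overview}\label{sec:overview}

An actor-critic method improves a policy using estimates of that policy's $Q$ function. The natural assumption for such a method is therefore that the critic can represent the $Q$ function of every policy. For linear critics this is called \emph{linear $Q^\pi$ realizability} \citep{du2020,lattimore2020}, a close relative of compatible function approximation \citep{sutton2000}. It says nothing about how to obtain informative data. That question is hardest on a \emph{single trajectory}, where the learner may never be able to repeat an experiment.

\citet{hu2022} showed that plain actor-critic can succeed on a single trajectory: its implicit bias towards high entropy keeps it exploring. Their theorem needs a finite state space and an irreducible optimal policy, and its constants can be exponentially large. They asked when explicit exploration is better, and what can be done beyond finite linear MDPs. Other published methods for linearly $Q^\pi$ realizable MDPs also need something extra: uniform mixing and feature excitation \citep{politex}, a simulator \citep{yin2022,weisz2022}, or episodic resets together with one of inefficient computation \citep{weisz2023}, a classification oracle \citep{mhammedi2024}, or deterministic transitions \citep{ke2026}.

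\textbf{Contribution.}
We show that realizability suffices on its own. Algorithm~\ref{alg:main} runs in polynomial time on a single trajectory, and takes only polynomially many noticeably suboptimal actions in its entire life (cf.\ Theorem~\ref{thm:main}). Two difficulties must be overcome.

\begin{enumerate}[font=\bfseries]
\item \textbf{Reusing old data via a high entropy actor.}
Without resets, new policies must be evaluated from old data. This calls for bootstrapping, whose regression problems are in general not linear. Our actor is uniform except where its critic sees a significant advantage, and our critic bootstraps only where the actor is not uniform. We show that every regression is then exactly linear.

\item \textbf{Finding exploration goals via calibration.}
A reward for reaching unfamiliar states does not have linear $Q$ functions, so the critic cannot be trusted with it. We instead predict the first feature vector of a rollout from its last state, and calibrate this prediction against polynomially many tests. The predictions define a short list of goals. We cannot tell which of them have linear $Q$ functions, but we prove that those which do account for all relevant uncertainty. The others waste only a bounded amount of time.
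\end{enumerate}

\subsection{Setting and main results}

The MDP has a measurable state space $\cS$, $k$ actions, random rewards in $[0,1]$, and discount factor $\gamma\in(0,1)$; set $H:=1/(1-\gamma)$. Policies are stationary, Markov, and possibly randomized. Values are normalized to lie in $[0,1]$:
\[
Q_\pi(s,a):=(1-\gamma)\,\E_\pi\Big[\sum_{j\ge0}\gamma^jr_j\ \Big|\ s_0=s,\ a_0=a\Big].
\]
Write $Q_*$ for the optimal $Q$ function and $V_*(s):=\max_aQ_*(s,a)$. The \emph{maximum entropy optimal policy} $\barpi$ is uniform over the optimal actions in each state. The learner sees a state $s$ only through its feature vectors $x_{s1},\ldots,x_{sk}\in\R^d$.

\begin{assumption}\label{ass}
Let $\cL$ be the linear span of the functions $Q_\pi$ over all policies $\pi$. Every $q\in\cL$ can be written as $q(s,a)=\ip{x_{sa}}{w}$ with $\|w\|\le\|q\|_\infty$, and $\|x_{sa}\|\le B$ for a known $B\ge1$.
\end{assumption}

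If each $Q_\pi$ is linear in bounded features, then $\cL$ is finite dimensional, and the norm condition holds once the features are scaled up. Thus $B$ is a condition number. This normalization asks more than the common one, which bounds only the weights of the $Q_\pi$ themselves, but only $\ln B$ will enter our bounds. For unit-bounded features with $b$ binary digits per entry, one can always take $\ln B\le d(b+\ln d)$ (cf.\ Appendix~\ref{app:closure}).

Given $\eps,\delta\in(0,1)$, let $\Lambda$ be the least positive integer such that
\begin{equation}\label{eq:params}
\Lambda\ge100\,d\ln\frac{B}{\rho\delta},
\qquad\text{where}\qquad
\rho:=\Big\lceil\frac{24H^2\Lambda^2}{\eps}\Big\rceil^{-2},
\qquad\text{and set}\qquad
\beta:=\rho^{12}.
\end{equation}
The right side of the inequality is logarithmic in $\Lambda$, so $\Lambda=O\big(d\ln(2dHB/(\eps\delta))\big)$.

A \emph{rollout} of $\pi$ from $(s,a)$ draws $\ell\ge0$ with $\Pr[\ell=j]=(1-\gamma)\gamma^j$, takes action $a$ in $s_0=s$, and then follows $\pi$ for $\ell$ more steps, ending in $s_{\ell+1}$. The algorithm stores rollouts of the uniform policy $\pi_0$. The $i$th stored rollout has first feature vector $x_i$ and last state $z_i$. The algorithm also maintains a rounded and regularized Gram matrix $\Sigma$ of the $x_i$, which defines the \emph{novelty} $\nu(s):=\max_a\|x_{sa}\|_{\Sigma^{-1}}$. A state is
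\[
\text{\emph{known} if }\nu(s)\le\beta,
\qquad\qquad
\text{\emph{familiar} if }\nu(s)\le\rho\beta/4 .
\]
Below, $\lfloor S\rceil$ rounds each entry of a matrix $S$ to the nearest integer, and a \emph{target} is a set of states. The two subroutines are given in Sections~\ref{sec:ac} and~\ref{sec:explore}.

\begin{algorithm}[t]
\caption{Single-trajectory actor-critic with calibrated exploration.}\label{alg:main}
\begin{algorithmic}
\STATE \textbf{Initialize:} set $\Sigma:=I$, with no stored rollouts, and refit (see below).
\LOOP
\STATE Let $s$ be the current state.
\IF{$s$ is not familiar}
\STATE \textbf{Probe:} pick $a$ maximizing $\|x_{sa}\|_{\Sigma^{-1}}$, then perform and store a rollout of $\pi_0$ from $(s,a)$. Let $S$ be the sum of $x_ix_i^\T$ over rollouts stored since the last refit. If $\tr(\Sigma^{-1}S)\ge1$, set $\Sigma:=\Sigma+\lfloor S\rceil+dI$ and refit.
\ELSIF{$\hQ_Z(s,a)>2\rho$ for some live target $Z$ and action $a$}
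\STATE \textbf{Search:} perform a rollout of $\pi_Z$ from $(s,a)$, stopping with \emph{success} on reaching a state which is not familiar. If the last $\Lambda/\rho$ searches for $Z$ all failed, $Z$ ceases to be live.
\ELSE
\STATE \textbf{Certify:} take one action uniformly from $\{a:\hQ(s,a)\ge\max_b\hQ(s,b)-2\eps\}$.
\ENDIF
\ENDLOOP
\STATE \textbf{To refit:} replace all targets by the output of Algorithm~\ref{alg:targets}, and mark these live. Run Algorithm~\ref{alg:ac} on the reward to get $\hQ$, and on the indicator of each target $Z$ to get $(\pi_Z,\hQ_Z)$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Suppose Assumption~\ref{ass}, and run Algorithm~\ref{alg:main} forever from any initial state. With probability at least $1-\delta$, all of the following hold.
\begin{enumerate}
\item At every certified step $t$, $\ \max_a|\hQ(s_t,a)-Q_*(s_t,a)|\le\eps$.
\item The number of steps which are not certified is at most
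\[
\rho^{-28}=\poly\Big(d,\ \frac1{1-\gamma},\ \frac1\eps,\ \ln B,\ \ln\frac1\delta\Big).
\]
\item The memory, and the number of arithmetic operations at each step, are polynomial in $k$ and the same five quantities.
\end{enumerate}
This remains true if, after any certified step, an adversary may move the learner to any state.
\end{theorem}

\begin{corollary}\label{cor}
In the setting of Theorem~\ref{thm:main} (with no adversary), the following hold.
\begin{enumerate}
\item On the event of the theorem, each certified step samples uniformly from a set which contains all optimal actions, and only actions with $Q_*(s_t,a)\ge V_*(s_t)-4\eps$. If all suboptimal actions at $s_t$ have gap above $4\eps$, it samples exactly from $\barpi(s_t,\cdot)$.
\item If $\cS$ is finite and some optimal policy is irreducible, then almost surely on that event the final critic satisfies $\|\hQ-Q_*\|_\infty\le\eps$.
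\item For $T\ge2$ and $\eps=\delta=T^{-1/57}$,
$\ \E\sum_{t<T}(V_*(s_t)-r_t)\le\poly(d,H,\ln(BT))\,T^{56/57}$.
\end{enumerate}
Moreover, in an episodic MDP of horizon $H_0$ where Assumption~\ref{ass} holds in each layer, the method has expected regret $\poly(d,H_0,\ln(BT))\,T^{56/57}$ over $T$ episodes, in polynomial time, even with adversarial initial states.
\end{corollary}

\begin{remark}[Discussion of Theorem~\ref{thm:main}]\leavevmode
\begin{enumerate}
\item \textbf{Form of the guarantee.}
One action can lead irreversibly to a bad region, so performance must be judged from the states actually visited. Counting suboptimal steps in this way follows the \emph{sample complexity of exploration} of \citet{kakade2003}. The learner also knows which of its steps are certified.

\item \textbf{Implicit vs explicit exploration.}
Take the usual combination lock on $n\ge2$ states with $\gamma=1-1/n$: one action advances, the other returns to the start, and advancing from the last state pays $1$ and returns to the start. It is tabular, its optimal policy is irreducible, and its gaps are $\Omega(1/n^2)$. The actor of \citet{hu2022} stays uniform until it sees a reward, so it typically errs $2^{\Omega(n)}$ times, whatever its step sizes. Algorithm~\ref{alg:main} errs $\poly(n)$ times. This separation is classical for tabular problems; the theorem shows that the polynomial side needs nothing beyond a linear critic.

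\item \textbf{No resets and no layers.}
\citet{weisz2023} asked for a polynomial-time method in the episodic, layered case, and \citet{mhammedi2024} noted that dropping the layers is open as well. For exact realizability, with $B$ as above, the theorem settles both, and drops the resets too. Nonstationary policies need not have linear $Q$ functions.

\item \textbf{Rate.}
The bound scales as $\eps^{-56}$ up to logarithms, and we have not tried to reduce the exponent. It is much larger than the exponents available under mixing assumptions, including the $16$ of \citet{hu2022}. In exchange, the bound contains no mixing time, stationary probability, or number of states or actions.
\end{enumerate}
\end{remark}

Related work and notation complete this section. Section~\ref{sec:ac} presents the actor-critic subroutine, and Section~\ref{sec:explore} constructs the targets and sketches the proof of Theorem~\ref{thm:main}. Section~\ref{sec:open} lists open problems. All proofs are in the appendices.

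\subsection{Further related work}

\paragraph{Actor-critic and implicit exploration.}
\citet{muller2024} showed that the exact natural gradient flow converges to a maximum entropy optimal policy. With sampling, $\eps^{-2}$ rates are known when the iterates mix \citep{lilan2025}, when an optimal policy explores \citep{julan2025}, or when some policy does \citep{hamza2026}. All of these bounds contain a constant measuring how well such policies explore. For linear MDPs, optimism removes such constants, with episodes \citep{jin2020,lin2026} or without \citep{wei2021}. It relies on \emph{every} bonus having a linear backup, which fails here.

\paragraph{Linear $Q^\pi$ realizability.}
The closest work is that of \citet{weisz2023}. They discovered that a layered realizable MDP becomes linear after skipping the states where actions do not matter. Our Lemma~\ref{lem:closure} is a stationary counterpart of their admissible-realizability lemma. The use of quadratic forms in feature differences, to express an unknown function supported on the remaining states, is also theirs. Their algorithm, like that of \citet{mhammedi2024}, learns which states to skip by searching for violations of linearity, a step not known to be efficient. Ours never performs this search. \citet{ke2026} allow adversarial initial states but need deterministic transitions. \citet{zheng2026} gives an efficient offline method, for which exploration does not arise.

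\paragraph{Neighboring assumptions.}
Linear Bellman completeness is a different assumption, under which efficient episodic learning is possible \citep{golowich2024,fan2026}. Learning is computationally hard if only optimal value functions are linear \citep{kane2022}, or only those of a restricted policy class \citep{karimi2025}.

\paragraph{Borrowed techniques.}
The outer loop follows the explore-or-exploit scheme of \citet{kearns2002}, with the determinant doubling of \citet{abbasi2011}. The critic cuts trajectories in the manner of \citet{watkins1989}. The actor performs approximate policy iteration \citep{bertsekas1996}; acting only on significant evidence appears in \citet{weisz2022}, and reverting to a baseline where data is scarce in \citet{laroche2019}. Our calibration loop is the boosting procedure for multicalibration \citep{hebert2018}, with tests like those of \citet{gopalan2022}. Predicting the past from the future was used for exploration in block MDPs by \citet{du2019}. What we add is that calibration forces many \emph{individual} predictions close to an unknown subspace.

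\subsection{Notation}

All sets and functions are measurable, and $\|v\|_A^2:=v^\T Av$. For a function $q$ of state/action pairs, $q(s,\pi):=\sum_a\pi(s,a)q(s,a)$. The centered features are $\xi_{sa}:=x_{sa}-\frac1k\sum_bx_{sb}$. The known states form the set $\cK$, its complement is $\cU$, and $\Pi_\cK$ is the set of policies which are uniform on $\cU$.

A \emph{payoff} is a bounded function $p(r,s')$ of a reward and next state. Let $Q^p_\pi(s,a):=\E\,p(r_\ell,s_{\ell+1})$ over a rollout of $\pi$ from $(s,a)$. This is the unique bounded solution of
\begin{equation}\label{eq:bellman}
Q_\pi^p(s,a)=\E\big[(1-\gamma)p(r,s')+\gamma Q_\pi^p(s',\pi)\ \big|\ s,a\big].
\end{equation}
The payoff $p=r$ gives $Q_\pi$. For $p=f(s')$ we write $\cG_\pi f$ in place of $Q^p_\pi$; thus $\cG_\pi f$ is the mean of $f$ at the end of a rollout. Subtracting two copies of \eqref{eq:bellman} gives the performance difference identity \citep{kakade2002}
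\begin{equation}\label{eq:pd}
Q^p_{\pi'}-Q^p_\pi=\gamma H\,\cG_{\pi'}\big[Q^p_\pi(\cdot,\pi')-Q^p_\pi(\cdot,\pi)\big].
\end{equation}

A \emph{label} is a function $y$ from rollouts to $[-1,1]$. Its \emph{mean} $q_y(s,a)$ is its expectation over a rollout of $\pi_0$ from $(s,a)$. With $y_i$ its value on the $i$th stored rollout, $\Fit(y):=\Sigma^{-1}\sum_ix_iy_i$. Lastly, $\rd(w)$ is a nearest point to $w$ in the grid $\frac{\beta}{dB}\mathbb Z^d$; this rounding changes each $\ip{x_{sa}}{w}$ and $\ip{\xi_{sa}}{w}$ by at most $\beta$. Rounding serves only to make a union bound finite.

\section{Actor-critic tools}\label{sec:ac}

Define the set of states where actions can matter,
\[
\cC:=\{s\in\cS:\ q(s,\cdot)\text{ is not constant for some }q\in\cL\}.
\]
The learner does not know $\cC$. The next lemma says that the MDP behaves like a linear MDP as long as we pay, and bootstrap, only inside $\cC$. Call a payoff \emph{valid} if it is the reward, or the indicator $\one_Z(s')$ of a set $Z\subseteq\cC$.

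\begin{lemma}\label{lem:closure}
Suppose Assumption~\ref{ass}.
\begin{enumerate}
\item If $f$ is bounded and vanishes outside $\cC$, then $\cG_\pi f\in\cL$ for every policy $\pi$.
\item Let $p$ be valid, $\cD\subseteq\cC$, and $v:\cD\to[0,1]$. On a rollout, let $\tau:=\min\{j\ge1:s_j\in\cD\}$, with $\min\emptyset=\infty$. The label equal to $v(s_\tau)$ if $\tau\le\ell$, and to $p(r_\ell,s_{\ell+1})$ otherwise, has its mean in $\cL$.
\end{enumerate}
\end{lemma}

Set $\zeta:=2\rho^5$, which will bound the error of one regression on known states. An actor with weights $u\in\R^d$ plays the policy $\pi_u$ which takes the greedy action $a_u(s):=\arg\max_a\ip{x_{sa}}{u}$ (breaking ties by index) on
\[
\cD_u:=\big\{s\in\cK:\ \max_a\ip{\xi_{sa}}{u}>2\zeta\big\},
\]
and is uniform elsewhere. In particular $u=0$ gives $\pi_0$. A stored rollout is on-policy for $\pi_u$ until the first time $\tau\ge1$ at which it enters $\cD_u$. A critic with weights $w$ therefore uses the TD label
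\begin{equation}\label{eq:label}
y_{u,w}:=
\begin{cases}
\clip_{[0,1]}\ip{x_{s_\tau,a_u(s_\tau)}}{w}&\text{if }\tau\le\ell,\\
p(r_\ell,s_{\ell+1})&\text{otherwise.}
\end{cases}
\end{equation}

\begin{algorithm}[t]
\caption{Actor-critic on stored rollouts, for a payoff $p$.}\label{alg:ac}
\begin{algorithmic}
\STATE \textbf{Initialize:} $u_0:=0$ and $J:=\lceil H\Lambda\rceil$.
\FOR{$j=0,1,\ldots,J$}
\STATE \textbf{Critic update:} starting from $w:=0$, repeat $w:=\rd(\Fit(y_{u_j,w}))$ a total of $J$ times.
\STATE \textbf{Actor update:} $u_{j+1}:=w$.
\ENDFOR
\STATE \textbf{Output:} the policy $\pi_{u_J}$ and the critic $(s,a)\mapsto\ip{x_{sa}}{u_{J+1}}$.
\end{algorithmic}
\end{algorithm}

Actor and critic now protect each other. If $\cD_u\subseteq\cC$, then the labels have means in $\cL$, so the fitted critic is within $\zeta$ of an element of $\cL$ on known states. Elements of $\cL$ show no advantage outside $\cC$, so the next actor is again uniform outside $\cC$.

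The remaining lemmas hold on one event $\cE$ of probability at least $1-\delta/3$, defined in Lemma~\ref{lem:event}. It says that $\Fit$ is accurate for each label we use whose mean lies in $\cL$.

\begin{lemma}\label{lem:ac}
On $\cE$, at every refit and for every valid payoff $p$ passed to Algorithm~\ref{alg:ac}, its output $(\pi,\hQ^p)$ satisfies
\[
Q^p_{\pi'}(s,a)-\rho\ \le\ \hQ^p(s,a)\ \le\ Q^p_\pi(s,a)+\rho
\qquad\text{for all }\pi'\in\Pi_\cK,\ s\in\cK,\text{ and }a.
\]
\end{lemma}

The guarantee holds at all known states at once, so it does not matter where the trajectory goes next.

\section{Exploration tools}\label{sec:explore}

Lemma~\ref{lem:ac} competes with $\Pi_\cK$. This restriction is harmless unless some policy in $\Pi_\cK$ can reach unknown states where the choice of action matters. We first describe those states by a quadratic form.

Any finite subset of $\R^d$ contains at most $d$ vectors which express all the others with coefficients in $[-2,2]$, and these can be found deterministically in polynomial time \citep{awerbuch2008}. Apply this to $\{\xi_{sa}\}_a$, and let $\Xi(s)$ be $1/d$ times the sum of the outer products of the chosen vectors. By Cauchy-Schwarz,
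\begin{equation}\label{eq:spanner}
w^\T\Xi(s)w\ \le\ \max_a\ip{\xi_{sa}}{w}^2\ \le\ 4d^2\,w^\T\Xi(s)w
\qquad\text{for all }w\in\R^d.
\end{equation}
At most $n:=\Lambda/\beta^2$ stored rollouts end in $\cU$ (cf.\ Lemma~\ref{lem:count}). For a quantity $h$ computed from a rollout, write $\hE h:=\frac1n\sum_{i:z_i\in\cU}h_i$. For $m\in\R^d$, let $c_0(m):=1$ and $c_j(m):=m_j/\max\{1,\|m\|\}$ for $1\le j\le d$.

\begin{algorithm}[t]
\caption{Targets via calibrated backward prediction.}\label{alg:targets}
\begin{algorithmic}
\STATE \textbf{Whiten:} let $\Gamma:=\lfloor\hE\,\Xi(z)\rceil+dI$. Let $W$ and $V$ be the inverse Cholesky factors of $\Sigma$ and $\Gamma$, so that $W\Sigma W^\T=V\Gamma V^\T=I$. Set $Y_i:=\sqrt n\,Wx_i$, and
\[
\cO:=\{s\in\cU:\tr(V\Xi(s)V^\T)>1/\rho\},
\qquad
M(s):=\rho\,V\Xi(s)V^\T\,\one_{\cU\setminus\cO}(s).
\]
\STATE \textbf{Calibrate:} start from the zero function $\mu:\cS\to\R^d$, and let $\eta:=\rho^6$.
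\WHILE{some test $g(s)=\pm M_{\alpha\alpha'}(s)\,c_j(\mu(s))$ and coordinate $l$ have $\hE\big[g(z)(Y-\mu(z))_l\big]>\eta$}
\STATE Add $\eta g$ to coordinate $l$ of $\mu$.
\ENDWHILE
\STATE \textbf{Output:} for each $i$ with $z_i\in\cU$ and $\mu_i:=\mu(z_i)\ne0$, the target $Z(v_i)$, where
\[
v_i:=\rd\Big(\frac{W^\T\mu_i}{\beta\|\mu_i\|}\Big),
\qquad
Z(v):=\big\{s\in\cK:\max_a|\ip{\xi_{sa}}{v}|>\rho\big\}.
\]
\end{algorithmic}
\end{algorithm}

Fix $w_*$ with $Q_*(s,a)=\ip{x_{sa}}{w_*}$ and $\|w_*\|\le1$. With the outlier set $\cO$ from Algorithm~\ref{alg:targets}, define
\begin{equation}\label{eq:psi}
\psi(s):=w_*^\T\Xi(s)w_*\cdot\one_{\cU\setminus\cO}(s).
\end{equation}
By \eqref{eq:spanner}, $\psi$ takes values in $[0,1]$ and vanishes outside $\cU\cap\cC$. It would be an ideal exploration payoff, but it depends on $w_*$. The key lemma says that the valid targets can stand in for it.

\begin{lemma}\label{lem:targets}
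No target contains a familiar state. On $\cE$, at every refit, there are weights $\lambda_Z\ge0$ on the targets, with $\sum_Z\lambda_Z\le4\Lambda$ and $\lambda_Z=0$ unless $Z\subseteq\cC$, such that $q:=\cG_{\pi_0}\psi$ satisfies
\[
\max_a\big|q(s,a)-q(s,\pi_0)\big|\ \le\ 7\Lambda\rho+\sum_Z\lambda_Z\one_Z(s)
\qquad\text{for all }s\in\cK.
\]
\end{lemma}

Here is the idea, ignoring the normalization in $c_j$. Let $P$ project onto the orthogonal complement of the whitened weight vectors of $\cL$. Any multiple of $\psi$ vanishes outside $\cC$, so its regression lands near $\cL$; this gives $\hE\,\psi\ip{P\mu}{Y}\approx0$. Also, $\psi$ is linear in the entries of $M$, so calibration lets us replace $Y$ by $\mu$, even though we know neither $\psi$ nor $P$. The result is
\[
\hE\,\psi\,\|P\mu\|^2\approx0 .
\]
The terms of this average are nonnegative, so most predictions $\mu_i$, weighted by $\psi$, individually describe functions close to $\cL$, and their targets lie inside $\cC$. Calibration also shows that a weighted sum of these predictions reproduces $q$.

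\begin{lemma}\label{lem:cert}
On $\cE$, at every refit, if $s$ is familiar and $\max_a\hQ_Z(s,a)\le2\rho$ for every target $Z\subseteq\cC$, then $\max_a|\hQ(s,a)-Q_*(s,a)|\le\eps$.
\end{lemma}

Theorem~\ref{thm:main} now follows by counting. Each update doubles $\det\Sigma$, so there are few refits and few probes. Each successful search causes a probe, and a target which keeps failing is dropped, so there are few searches. A search for a target inside $\cC$ succeeds with probability at least $\rho$ by Lemma~\ref{lem:ac}, so with high probability no such target is ever dropped. Hence Lemma~\ref{lem:cert} applies whenever the algorithm certifies a step.

\section{Discussion and open problems}\label{sec:open}

A critic that can represent every $Q$ function is enough for efficient learning, even when no experiment can be repeated. High entropy plays a different role here than in the work of \citet{hu2022}: there it makes the chain mix, and here it keeps the critic's regressions linear.

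\paragraph{Rates.}
Can polynomial time be combined with $\eps^{-2}$ uncertified steps, or with $\sqrt T$ regret, on a single trajectory?

\paragraph{Approximate realizability.}
The set $\cC$ is sensitive to small perturbations, and our proof needs exact realizability. Tolerating misspecification, as \citet{weisz2023} do with episodes and unrestricted computation, would need a quantitative form of Lemma~\ref{lem:closure}.

\paragraph{Fewer policies.}
Lemma~\ref{lem:closure} perturbs policies on arbitrary sets of states. We do not know whether linear $Q$ functions for the linear softmax policies alone would suffice.

\appendix

\section{Background proof: closure properties of $\cL$}\label{app:closure}

\begin{proof}[Proof of Lemma~\ref{lem:closure}]
We use two facts. First, $\cL$ is finite dimensional, so its elements are determined linearly by their values at finitely many points, and $\cL$ is closed under pointwise limits. Second, if the policies $(\pi^t)_{t\in[0,1]}$ depend affinely on $t$, then \eqref{eq:bellman} is an invertible linear equation on the space of bounded functions, with coefficients affine in $t$. Hence $Q_{\pi^t}$ and the operator $\cG_{\pi^t}$ are analytic in $t$ on a neighborhood of $[0,1]$, in the supremum and operator norms respectively.

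\begin{enumerate}
\item Let $A_\pi(s,a):=Q_\pi(s,a)-Q_\pi(s,\pi)$ and $\cC_\pi:=\{s:Q_\pi(s,\cdot)\text{ is not constant}\}$.

First suppose $f$ vanishes outside $\cC_\pi$. Fix an action $a$ and $h:\cS\to[0,1]$. Let $\pi^t$ play $a$ with probability $th(s)$ in state $s$, and otherwise follow $\pi$. By \eqref{eq:pd},
\[
\cG_{\pi^t}\big[hA_\pi(\cdot,a)\big]=\frac{Q_{\pi^t}-Q_\pi}{\gamma Ht}\in\cL .
\]
Letting $t\downarrow0$ gives $\cG_\pi[hA_\pi(\cdot,a)]\in\cL$, and by linearity this holds for all bounded $h$. For $\kappa>0$, take $h=fA_\pi(\cdot,a)/(\kappa+\sum_bA_\pi(\cdot,b)^2)$ and sum over $a$. Since $\sum_bA_\pi(s,b)^2>0$ exactly on $\cC_\pi$, letting $\kappa\downarrow0$ gives $\cG_\pi f\in\cL$ by dominated convergence.

Next suppose $f$ vanishes outside $\cC_{\pi'}$ for another policy $\pi'$, and set $\pi^t:=(1-t)\pi+t\pi'$. For each $s\in\cC_{\pi'}$, some difference $Q_{\pi^t}(s,a)-Q_{\pi^t}(s,b)$ is nonzero at $t=1$. Being analytic, it is nonzero for all sufficiently small $t>0$. So $f_t:=f\one_{\cC_{\pi^t}}$ converges to $f$ pointwise and boundedly as $t\downarrow0$. By the first case $\cG_{\pi^t}f_t\in\cL$, and these functions converge pointwise to $\cG_\pi f$.

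Finally, finitely many $Q$ functions span $\cL$, so $\cC$ is a finite union of sets $\cC_{\pi'}$. A general $f$ is therefore a finite sum of functions of the preceding kind.

\item Let $q$ be the mean of the label, and let $h:=v-q(\cdot,\pi_0)$ on $\cD$ and $h:=0$ elsewhere. If $\ell=0$, the label is $p(r_0,s_1)$. If $\ell\ge1$, the label is $v(s_1)$ when $s_1\in\cD$, and otherwise has conditional mean $q(s_1,\pi_0)$, because $\ell$ is memoryless. Thus
\[
q(s,a)=\E\big[(1-\gamma)p(r,s')+\gamma h(s')+\gamma q(s',\pi_0)\ \big|\ s,a\big].
\]
Uniqueness in \eqref{eq:bellman} gives $q=Q^p_{\pi_0}+\gamma H\,\cG_{\pi_0}h$. Both terms lie in $\cL$, by validity of $p$ and the first part.\qedhere
\end{enumerate}
\end{proof}

We also verify the claim after Assumption~\ref{ass}. Suppose the features have norm at most $1$ and entries in $2^{-b}\mathbb Z$. Let $X\in\R^{r\times d}$ have as rows $r$ feature vectors forming a basis for the span of all features. Then $\det(XX^\T)\ge2^{-2br}$ and $\|X\|\le\sqrt r$, so the least singular value of $X$ is at least $2^{-br}r^{-(r-1)/2}$. Any linear $q$ has a weight vector $w$ in that span, and $\|Xw\|\le\sqrt r\|q\|_\infty$. Hence $\|w\|\le(2^b\sqrt d)^d\|q\|_\infty$, and it suffices to multiply the features by $B:=(2^b\sqrt d)^d$.

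\section{Sampling proofs}\label{app:sampling}

The following consequences of \eqref{eq:params} are used freely: $1/\rho$ is an integer, and
\[
d\le\Lambda,\qquad \rho\le\frac{1}{576H^4\Lambda^4},\qquad \gamma^{\lceil H\Lambda\rceil}\le e^{-\Lambda}\le(\rho\delta)^{100}.
\]
An \emph{epoch} is the period from one refit to the next. The first lemma is deterministic.

\begin{lemma}\label{lem:count}
There are at most $\Lambda$ epochs and at most $N:=16\Lambda\rho^{-26}\le\rho^{-27}$ probes. At every refit:
\begin{enumerate}
\item $I\preceq\Sigma-\sum_ix_ix_i^\T\preceq(1+2d\Lambda)I$ and $\|\Sigma\|\le2B^2\rho^{-27}$;
\item at most $n=\Lambda/\beta^2$ stored rollouts end in $\cU$, so $\hE1\le1$;
\item the calibration loop makes at most $d\rho^{-12}$ updates, and ends with $\hE\|\mu(z)\|^2\le4d$.
\end{enumerate}
\end{lemma}

\begin{proof}
Entrywise rounding has operator norm error at most $d/2$. So each update adds to $\Sigma$ a matrix between $S$ and $S+2dI$, and multiplies $\det\Sigma$ by at least $1+\tr(\Sigma^{-1}S)\ge2$. Each probe adds more than $(\rho\beta/4)^2$ to $\tr(\Sigma^{-1}S)$, so an epoch has at most $16\rho^{-26}$ probes. This proves the first item for the first $\Lambda$ updates. A $\Lambda$th update would give $2^\Lambda\le(2B^2\rho^{-27})^d$, contrary to \eqref{eq:params}. So there are at most $\Lambda-1$ updates.

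Since $\Sigma$ only increases, a state which is unknown now was unknown at all earlier times. Thus if $z_i\in\cU$ and $i$ is not the latest probe, then probe $i+1$ began at $z_i$ and added more than $\beta^2$ to the trace. An epoch contains at most $\beta^{-2}$ such probes. The count in the second item is therefore at most $(\Lambda-1)\beta^{-2}+1\le n$.

For the third item, $\hE\|Y-\mu(z)\|^2$ starts at $\hE\|Y\|^2\le\sum_i\|x_i\|^2_{\Sigma^{-1}}\le d$. Each $M(s)$ is positive semidefinite with trace at most $1$, so every test has $|g|\le1$. An update therefore lowers $\hE\|Y-\mu(z)\|^2$ by at least $2\eta^2-\eta^2=\rho^{12}$. This bounds the number of updates, and the triangle inequality gives $\hE\|\mu(z)\|^2\le4d$.
\end{proof}

Since $\sum_ix_ix_i^\T\preceq\Sigma$, every label satisfies
\begin{equation}\label{eq:bessel}
\|\Fit(y)\|\le\|\Fit(y)\|_\Sigma\le\Big(\sum_iy_i^2\Big)^{1/2}.
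\end{equation}

The labels we need are chosen after seeing the data, but all belong to a finite family fixed in advance. Let $\mathbb M$ be the set of positive definite integer matrices with entries at most $2B^2\rho^{-27}$ in absolute value. Let $\mathbb G$ be the set of grid vectors of norm at most $\rho^{-14}$. By Lemma~\ref{lem:count}, \eqref{eq:bessel}, $\|\Xi(s)\|\le4B^2$, and $\|W\|\le1$, the algorithm always has $\Sigma,\Gamma\in\mathbb M$ and $u_j,w,v_i\in\mathbb G$.

The pair $(\Sigma,\Gamma)$ determines $\cK$, $\cO$, $M$, and $\psi$. Together with the sequence of signs and indices chosen in the calibration loop, it also determines the function $\mu$ on all of $\cS$. Let $\cY$ consist of the following labels, over all $\Sigma,\Gamma\in\mathbb M$:
\begin{enumerate}[label=(\alph*)]
\item the labels $y_{u,w}$ in \eqref{eq:label}, with $u,w\in\mathbb G$, where the payoff is the reward or the indicator of $Z(v)$ for some $v\in\mathbb G$;
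\item the labels $f(s_{\ell+1})$, where $f=\one_{\cO\cap\cC}$, or $f=\psi\cdot c_j(\mu)$ with $0\le j\le d$ and $\mu$ produced by any sequence of at most $d\rho^{-12}$ updates.
\end{enumerate}
We have $|\mathbb M|\le(5B^2\rho^{-27})^{d^2}\le e^{\Lambda^2}$ and $|\mathbb G|\le(3dB\rho^{-26})^d\le e^\Lambda$. Each update has at most $4d^4$ choices, so there are at most $(5d^4)^{d\rho^{-12}}\le\exp(\Lambda\rho^{-12})$ update sequences. Altogether $\ln|\cY|\le\rho^{-13}$.

\begin{lemma}\label{lem:event}
For each $y\in\cY$ with $q_y\in\cL$, fix weights $w_y$ for $q_y$ with $\|w_y\|\le1$. Let $\cE$ be the event that, at every refit and for all such $y$,
\[
\|\Fit(y)-w_y\|_\Sigma\le\sigma:=\rho^{-7}.
\]
Then $\Pr[\cE]\ge1-\delta/3$.
\end{lemma}

\begin{proof}
Fix such a $y$, and let $e_i:=y_i-\ip{x_i}{w_y}$; if probe $i$ never occurs, set $x_i=0$ and $e_i=0$. Given the history up to the choice of the first action of probe $i$, the vector $x_i$ is determined, and $e_i$ has mean zero and lies in an interval of length $2$. So $e_i$ is conditionally $1$-subgaussian. For such sequences, Theorem~1 of \citet{abbasi2011} states that with probability at least $1-\delta'$, for all $t$ simultaneously,
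\[
\Big\|\sum_{i\le t}x_ie_i\Big\|^2_{A_t^{-1}}\le\ln\det A_t+2\ln\frac1{\delta'},
\qquad\text{where }A_t:=I+\sum_{i\le t}x_ix_i^\T .
\]
Take $\delta':=\delta/(3|\cY|)$ and a union bound. At a refit with $t$ stored rollouts, $A_t\preceq\Sigma$ and $\ln\det\Sigma\le\Lambda$, so $\|\sum_ix_ie_i\|^2_{\Sigma^{-1}}\le2\Lambda+2\rho^{-13}\le4\rho^{-13}$.

With $R:=\Sigma-\sum_ix_ix_i^\T$, we have $\Sigma(\Fit(y)-w_y)=\sum_ix_ie_i-Rw_y$. Since $0\prec R\preceq\Sigma$, it holds that $\|Rw_y\|^2_{\Sigma^{-1}}\le w_y^\T Rw_y\le1+2d\Lambda$. The total error is at most $2\rho^{-13/2}+2\Lambda\le\sigma$.
\end{proof}

\section{Actor-critic proofs}\label{app:ac}

\begin{proof}[Proof of Lemma~\ref{lem:ac}]
We omit the superscript $p$. Note that every $\pi_u$ lies in $\Pi_\cK$.

\paragraph{The actor is uniform outside $\cC$.}
We show by induction that $\cD_{u_j}\subseteq\cC$. The set $\cD_{u_0}$ is empty. If $\cD_{u_j}\subseteq\cC$, then by Lemma~\ref{lem:closure} each label $y=y_{u_j,w}$ in iteration $j$ has $q_y\in\cL$. On $\cE$, therefore,
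\begin{equation}\label{eq:onestep}
\big|\ip{x_{sa}}{\rd(\Fit(y))}-q_y(s,a)\big|\le\beta\sigma+\beta\le\zeta
\qquad\text{for all }s\in\cK\text{ and }a.
\end{equation}
For $s\in\cK\setminus\cC$ the function $q_y(s,\cdot)$ is constant. Applying \eqref{eq:onestep} to the last label gives $\max_a\ip{\xi_{sa}}{u_{j+1}}\le2\zeta$, so $s\notin\cD_{u_{j+1}}$.

\paragraph{The critic is accurate.}
Let $\pi:=\pi_{u_j}$, and let $\mathrm{err}(w):=\sup_{s\in\cK,a}|\ip{x_{sa}}{w}-Q_\pi(s,a)|$. The policy $\pi$ is uniform before time $\tau$, and $\ell$ is memoryless. So replacing the first case of \eqref{eq:label} by $Q_\pi(s_\tau,a_{u_j}(s_\tau))$ yields a label with mean exactly $Q_\pi$. That case has probability at most $\Pr[\ell\ge1]=\gamma$, and in it $s_\tau\in\cK$. Hence $\|q_y-Q_\pi\|_\infty\le\gamma\,\mathrm{err}(w)$ for $y=y_{u_j,w}$. By \eqref{eq:onestep}, one critic update leaves error at most $\gamma\,\mathrm{err}(w)+\zeta$. Since $\mathrm{err}(0)\le1$,
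\begin{equation}\label{eq:critic}
\mathrm{err}(u_{j+1})\le\gamma^J+H\zeta\le2H\zeta .
\end{equation}

\paragraph{The actor improves.}
Let $\pi^+:=\pi_{u_{j+1}}$. In a known state, $\pi^+$ is within $2\zeta$ of greedy for the critic. In an unknown state it agrees with every policy in $\Pi_\cK$. So by \eqref{eq:critic},
\[
Q_\pi(s,\pi^+)\ge Q_\pi(s,\pi')-6H\zeta\qquad\text{for all }s\in\cS\text{ and }\pi'\in\Pi_\cK.
\]
Taking $\pi'=\pi$ and using \eqref{eq:pd} gives $Q_{\pi^+}\ge Q_\pi-6\gamma H^2\zeta$. As $1+\gamma H=H$, the two inequalities give $Q_{\pi^+}(s,\pi^+)\ge Q_\pi(s,\pi')-6H^2\zeta$ for any $\pi'\in\Pi_\cK$. Then \eqref{eq:bellman} yields
\[
\sup(Q_{\pi'}-Q_{\pi^+})\le\gamma\sup(Q_{\pi'}-Q_\pi)+6H^2\zeta .
\]
After $J$ iterations, $Q_{\pi'}-Q_{\pi_{u_J}}\le\gamma^J+6H^3\zeta\le7H^3\zeta$. Combine this with \eqref{eq:critic} for $j=J$, and use $9H^3\zeta\le\rho$.
\end{proof}

\section{Exploration proofs}\label{app:explore}

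Fix a refit. Note that $\|Wx_{sa}\|\le\nu(s)$, $\|W\xi_{sa}\|\le2\nu(s)$, $\beta\sqrt n=\sqrt\Lambda$, and $\beta\sigma=\rho^5$. Define the subspace
\[
L:=\big\{m\in\R^d:\ \text{the function }(s,a)\mapsto\ip{Wx_{sa}}{m}\text{ is in }\cL\big\},
\]
and let $P$ be the orthogonal projection onto $L^\perp$. Inside $\hE$, functions of a state are evaluated at the last state $z$ of the rollout.

Each function $f$ in part (b) of the definition of $\cY$, for the current $\Sigma$ and $\Gamma$, vanishes outside $\cU\cap\cC$. By Lemma~\ref{lem:closure}, its label $y$ has mean $\cG_{\pi_0}f\in\cL$. Moreover $W^{-\T}\Fit(y)=\sum_iWx_if(z_i)=\sqrt n\,\hE[fY]$, and $\|W^{-\T}w\|=\|w\|_\Sigma$ for all $w$. So on $\cE$, the vector $m_f:=W^{-\T}w_y$ satisfies
\begin{equation}\label{eq:mf}
m_f\in L,\qquad
\cG_{\pi_0}f(s,a)=\ip{Wx_{sa}}{m_f},\qquad
\big\|m_f-\sqrt n\,\hE[fY]\big\|\le\sigma .
\end{equation}

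\begin{proof}[Proof of Lemma~\ref{lem:targets}]
By the definition of $v_i$, for all $s$ and $a$,
\begin{equation}\label{eq:vi}
\Big|\ip{\xi_{sa}}{v_i}-\frac{\ip{W\xi_{sa}}{\mu_i}}{\beta\|\mu_i\|}\Big|\le\beta .
\end{equation}
If $s$ is familiar, this gives $|\ip{\xi_{sa}}{v_i}|\le\rho/2+\beta\le\rho$, so $s\notin Z(v_i)$. This is the first claim. For the rest, assume $\cE$.

\paragraph{Calibration holds with the unknown weight $\psi$.}
Let $\tilde w:=V^{-\T}w_*$, so that $\psi=\rho^{-1}\tilde w^\T M\tilde w$. By \eqref{eq:spanner} and the definition of $\Gamma$, we have $\|\tilde w\|^2=w_*^\T\Gamma w_*\le1+2d\le3d$. So $\psi$ is a linear combination of the entries of $M$, with coefficients of total absolute value at most $3d^2/\rho$. Since the loop has stopped,
\begin{equation}\label{eq:calib}
\big|\hE[\psi\,c_j(\mu)\,(Y-\mu)_l]\big|\le3d^2\rho^5
\qquad\text{for all }0\le j\le d,\ 1\le l\le d.
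\end{equation}

\paragraph{Most predictions are close to $L$.}
For $1\le j\le d$, applying \eqref{eq:mf} to $f=\psi c_j(\mu)$ gives $\|P\,\hE[\psi c_j(\mu)Y]\|\le\sigma/\sqrt n\le\rho^5$. By \eqref{eq:calib}, then $\|P\,\hE[\psi c_j(\mu)\mu]\|\le4d^{5/2}\rho^5$. Take coordinate $j$ of this vector and sum over $j$. Since $\mu^\T P\mu=\|P\mu\|^2$,
\[
\hE\Big[\psi\,\frac{\|P\mu\|^2}{\max\{1,\|\mu\|\}}\Big]\le4d^{7/2}\rho^5 .
\]
By Lemma~\ref{lem:count}, $\hE[\psi\max\{1,\|\mu\|\}]\le1+2\sqrt d\le3\sqrt d$. Cauchy-Schwarz now gives $\hE[\psi\|P\mu\|]\le(12d^4\rho^5)^{1/2}$.

Among indices with $z_i\in\cU$ and $\mu_i\ne0$, call $i$ \emph{good} if $\|P\mu_i\|\le\rho\|\mu_i\|/4$, and \emph{bad} otherwise. Then
\begin{equation}\label{eq:bad}
\frac1n\sum_{i\text{ bad}}\psi(z_i)\|\mu_i\|\le\frac4\rho(12d^4\rho^5)^{1/2}=\rho\,(192d^4\rho)^{1/2}\le\rho .
\end{equation}

\paragraph{Good targets lie in $\cC$.}
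Let $i$ be good and $s\in\cK\setminus\cC$. Every function in $\cL$ is constant over actions at $s$, so $W\xi_{sa}\perp L$. Hence
\[
|\ip{W\xi_{sa}}{\mu_i}|=|\ip{W\xi_{sa}}{P\mu_i}|\le\rho\beta\|\mu_i\|/2 .
\]
By \eqref{eq:vi}, $s\notin Z(v_i)$. Thus $Z(v_i)\subseteq\cC$.

\paragraph{Good targets dominate the advantage.}
Fix $s\in\cK$ and $a$. By \eqref{eq:mf}, $q(s,a)-q(s,\pi_0)=\ip{W\xi_{sa}}{m_\psi}$. By \eqref{eq:mf} and the case $j=0$ of \eqref{eq:calib},
\[
m_\psi=e+\frac1{\sqrt n}\sum_{i\text{ bad}}\psi(z_i)\mu_i+\frac1{\sqrt n}\sum_{i\text{ good}}\psi(z_i)\mu_i,
\qquad\text{where }\|e\|\le\sigma+3\sqrt n\,d^{5/2}\rho^5 .
\]
Pair each term with $W\xi_{sa}$, whose norm is at most $2\beta$. The first term contributes at most $2\rho^5+6\Lambda^3\rho^5\le\rho$. By \eqref{eq:bad}, the second contributes at most $2\sqrt\Lambda\,\rho$. For the third, use \eqref{eq:vi} if $s\notin Z(v_i)$ and Cauchy-Schwarz otherwise, to get
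\[
|\ip{W\xi_{sa}}{\mu_i}|\le2\beta\|\mu_i\|\big(\rho+\one_{Z(v_i)}(s)\big).
\]
Give the target of a good index $i$ the weight $2\sqrt\Lambda\,\psi(z_i)\|\mu_i\|/n$, and the other targets weight zero. The weights sum to at most $2\sqrt\Lambda\,\hE\|\mu\|\le4\sqrt{\Lambda d}\le4\Lambda$. So the third term contributes at most $4\Lambda\rho+\sum_Z\lambda_Z\one_Z(s)$, and adding the three contributions completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cert}]
Let $\pi\in\Pi_\cK$ agree with $\barpi$ on $\cK$, and fix an action $a$ at the given familiar state $s$. We show that $Q_\pi(s,a)\ge Q_*(s,a)-\eps/2$.

Let $\Delta(s'):=V_*(s')-Q_*(s',\pi_0)=\max_b\ip{\xi_{s'b}}{w_*}$. This lies in $[0,1]$ and vanishes outside $\cC$. By \eqref{eq:spanner} and \eqref{eq:psi}, $\Delta\one_\cU\le2d\sqrt\psi+\one_{\cO\cap\cC}$. So \eqref{eq:pd} and Jensen's inequality give
\begin{equation}\label{eq:loss}
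Q_*-Q_\pi=\gamma H\,\cG_\pi[\Delta\one_\cU]\le H\Big(2d\sqrt{\cG_\pi\psi}+\cG_\pi\one_{\cO\cap\cC}\Big).
\end{equation}
Since $\pi=\pi_0$ on $\cU$, \eqref{eq:pd} also gives, for any bounded $f$ and $q:=\cG_{\pi_0}f$,
\begin{equation}\label{eq:transfer}
\cG_\pi f=q+\gamma H\,\cG_\pi\big[\one_\cK\cdot(q(\cdot,\pi)-q(\cdot,\pi_0))\big].
\end{equation}

\paragraph{The main term.}
Take $f=\psi$. By \eqref{eq:mf}, \eqref{eq:bessel}, and Lemma~\ref{lem:count}, $\|m_\psi\|\le\sigma+\sqrt n$. As $s$ is familiar, $q(s,a)\le(\rho\beta/4)(\sigma+\sqrt n)\le\Lambda\rho$. For every target $Z\subseteq\cC$, Lemma~\ref{lem:ac} and the hypothesis give $\cG_\pi\one_Z(s,a)\le\hQ_Z(s,a)+\rho\le3\rho$. Inserting Lemma~\ref{lem:targets} into \eqref{eq:transfer},
\[
\cG_\pi\psi(s,a)\le\Lambda\rho+\gamma H(7\Lambda\rho+4\Lambda\cdot3\rho)\le25H\Lambda\rho .
\]

\paragraph{The outliers.}
Take $f=\one_{\cO\cap\cC}$. Since $\hE\,\Xi\preceq\Gamma$, we have $\hE\tr(V\Xi V^\T)\le d$, and Markov's inequality gives $\hE\one_\cO\le d\rho$. By \eqref{eq:mf} and \eqref{eq:bessel}, $\|m_f\|\le\sigma+\sqrt{nd\rho}$. So at all known states $0\le q\le\rho^5+\sqrt{\Lambda d\rho}\le2\Lambda\sqrt\rho$. Then \eqref{eq:transfer} gives $\cG_\pi f(s,a)\le2H\Lambda\sqrt\rho$.

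\paragraph{Conclusion.}
By \eqref{eq:loss} and \eqref{eq:params},
\[
Q_*(s,a)-Q_\pi(s,a)\le H\big(10d\sqrt{H\Lambda\rho}+2H\Lambda\sqrt\rho\big)\le12H^2\Lambda^2\sqrt\rho\le\eps/2 .
\]
Lemma~\ref{lem:ac} for the reward gives $Q_\pi(s,a)-\rho\le\hQ(s,a)\le Q_*(s,a)+\rho$. Since $\rho\le\eps/2$, the claim follows.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The preceding proofs use the dynamics only during probes and searches, and never use the state that follows a certified step. The same is true below, so the adversary is covered throughout.

\paragraph{Few steps are uncertified.}
By Lemma~\ref{lem:count}, there are at most $N$ probes, and at most $\Lambda n\le N$ targets are ever created. A successful search is followed at once by a probe, so there are at most $N$ successes. Divide the searches for each target into \emph{streaks}, with a new streak beginning when the target is created and after each of its successes. There are at most $2N$ streaks, each of at most $\Lambda/\rho$ searches. So there are at most $3N\Lambda/\rho=48\Lambda^2\rho^{-27}$ probes and searches in all.

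Given the past, each of them lasts more than $\lceil H\Lambda\rceil$ steps with probability at most $\gamma^{\lceil H\Lambda\rceil}\le(\rho\delta)^{100}$. Outside an event of probability $\delta/3$, none does, and the number of uncertified steps is at most $96H\Lambda^3\rho^{-27}\le\rho^{-28}$.

\paragraph{Certified steps are accurate.}
Call a search \emph{promising} if its conditional probability of success, given the history when it begins, is at least $\rho$. Whether a search is promising is determined by that history. Number the streaks in the order they begin. Any given streak consists of $\Lambda/\rho$ promising failures with probability at most $(1-\rho)^{\Lambda/\rho}\le e^{-\Lambda}$. Outside an event of probability $2Ne^{-\Lambda}\le\delta/3$, no streak does.

On $\cE$, consider a search for a target $Z\subseteq\cC$ from $(s,a)$. By Lemma~\ref{lem:ac}, $\cG_{\pi_Z}\one_Z(s,a)\ge\hQ_Z(s,a)-\rho>\rho$. So a full rollout would end in $Z$ with probability above $\rho$. As $Z$ contains no familiar state, the search is promising. Therefore every target inside $\cC$ stays live throughout its epoch. At a certified step the hypothesis of Lemma~\ref{lem:cert} then holds, which proves the first claim. The three discarded events have total probability at most $\delta$.

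\paragraph{Computation.}
We count real arithmetic, including comparisons, square roots, and rounding. The stored rollouts contain at most $2\rho^{-28}$ states, each recorded as $k$ feature vectors. Algorithm~\ref{alg:targets} computes at most $n$ matrices $\Xi(z_i)$ and two Cholesky factorizations. It then makes at most $d\rho^{-12}$ updates, each found by trying $O(d^4)$ tests, and it needs $\mu$ only at the points $z_i$. Algorithm~\ref{alg:ac} is run at most $n+1$ times per refit, and solves $J(J+1)$ least squares problems each time. Apart from refits, a step evaluates $\nu$ and at most $n+1$ linear critics on $k$ actions. All of this is polynomial in $k$ and $1/\rho$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
The first item is immediate from the accuracy of $\hQ$ at certified steps.

For the second, on the event of the theorem every step is eventually certified, uses the final critic, and plays each optimal action with probability at least $1/k$. By the conditional Borel-Cantelli lemma, the nonempty set of states visited infinitely often is almost surely closed under the transitions of optimal actions. By irreducibility it is all of $\cS$. So every state is certified under the final critic.

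For the third, let $g_t:=V_*(s_t)-Q_*(s_t,a_t)\in[0,1]$. The theorem and the first item give
\begin{equation}\label{eq:gaps}
\E\sum_{t<T}g_t\le\rho^{-28}+(4\eps+\delta)T .
\end{equation}
By the Bellman equation, $\E g_t=\E[V_*(s_t)-(1-\gamma)r_t-\gamma V_*(s_{t+1})]$. Summing gives $\E\sum_{t<T}(V_*(s_t)-r_t)\le H(1+\E\sum_{t<T}g_t)$. Now substitute $\rho^{-28}=\lceil24H^2\Lambda^2/\eps\rceil^{56}$ and $\eps=\delta=T^{-1/57}$.

For the episodic claim, set $\gamma:=H_0/(H_0+1)$ and multiply the rewards in layer $h$ by $\gamma^{H_0-h}$. Append an absorbing state with zero reward and zero features. Place the features of layer $h$, multiplied by $\sqrt{H_0}$, in block $h$ of $\R^{dH_0}$. In layer $h$, the new $Q$ functions are the episodic ones multiplied by $(1-\gamma)\gamma^{H_0-h}\ge1/(e(H_0+1))$. So Assumption~\ref{ass} holds with parameters $dH_0$ and $B\sqrt{H_0}$.

When an episode ends, simulate the absorbing state until the current probe or search is over. That state is familiar and all critics vanish there, so the next step is certified, after which we move to the next initial state. The expected episodic regret is the expected sum of the episodic gaps over the $TH_0$ real steps. As in \eqref{eq:gaps}, it is at most $e(H_0+1)\big(\rho^{-28}+(4\eps+\delta)TH_0\big)$, and the same choice of $\eps$ and $\delta$ finishes the proof.
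\end{proof}

\end{document}
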